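\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Necessary and sufficient conditions on non-convex penalties
for maximum hands-off control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximum hands-off control steers a linear system to the origin with a bounded input of smallest support.
Its $L^0$ cost can be replaced by certain separable, even, non-convex penalties without changing the optimal solutions, but the known conditions for this are only sufficient.
This paper determines, for every linear time-invariant system and every horizon, all separable penalties that preserve the optimal solutions from every initial state.
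The criterion remains sufficient for non-separable penalties, and it is necessary for them under a rank condition.
When each input controls a subspace of dimension at least three, it reduces to a pointwise inequality and a system of linear equations, neither of which depends on the horizon.
The penalties that work for all systems at once are also determined, with no separability assumption.
Examples show that the rank and dimension conditions cannot be omitted.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} optimization usually replaces the $\ell^0$ norm by a more tractable penalty.
Besides the $\ell^1$ norm, many non-convex penalties are in use, such as the smoothly clipped absolute deviation~\cite{FanLi01}, the minimax concave penalty~\cite{Zha10}, and the non-separable $\ell^{1-2}$ penalty~\cite{Yin15}.
A basic question is which replacements leave the solutions unchanged.
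For regularized least squares, it is studied in~\cite{Sou17}.

In continuous-time control, an input of minimum $L^0$ norm is called a \emph{maximum hands-off control}.
The study~\cite{Nag16} introduces this control and shows that it coincides with the $L^1$ optimal control under a normality assumption.
The study~\cite{IkeKas19} treats general linear systems, where the maximum hands-off controls are the $L^1$ optimal controls with values in $\{0,\pm1\}$.
The work closest to this paper is that of Ikeda~\cite{Ike25}.
It shows that a penalty $\sum_j\psi_j(u_j)$ gives exactly the maximum hands-off controls of any linear system if each $\psi_j$ is even and, for a common $c>0$,
\begin{equation}\label{eq:known}
\psi_j(0)=0,\quad \psi_j(1)=c,\quad \psi_j(v)>cv\ \ (0<v<1).
\end{equation}
See also the survey~\cite[Section 7.5]{Bal26}.
The study~\cite{IkeNag25} proves one inclusion for similar separable penalties in infinite-dimensional systems with a terminal cost, requiring symmetry only at $\pm1$.
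The study~\cite{Gan26} extends the $L^0$--$L^1$ equivalence to uncertain systems.
These control results are sufficient conditions, and they do not identify the set of all admissible penalties.

This paper identifies that set in the setting of~\cite{Ike25}.
A penalty is called \emph{exact} if it has the same optimal solutions as the $L^0$ norm from every initial state.
Theorem~\ref{thm:main} gives three conditions that imply exactness for any system, any horizon, and any Borel penalty bounded below.
They are also necessary for every separable penalty on every system.
For non-separable penalties they are necessary under a rank condition, which is generic when there are at least two more states than inputs.
Theorem~\ref{thm:algebraic} reduces the conditions to linear algebra when each input controls at least three dimensions.
Theorem~\ref{thm:universal} finds all penalties that are exact for all systems, and it contains the equivalence theorem of~\cite{Ike25}.

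Several ideas are borrowed.
Rounding a control by Lyapunov's convexity theorem follows~\cite{Ike25}.
The use of that theorem to obtain multipliers for non-convex costs is classical; see~\cite{Flo14}.
The determinant condition below is a continuous-time counterpart of the description of equivalent costs in linear programming by regular subdivisions~\cite{Stu97,DeL10}.
The link between non-unique costs and product structure, which appears in Theorem~\ref{thm:algebraic}, is known for linear-quadratic problems~\cite{Jea18}.

Section~\ref{sec:formulation} states the problems and the conditions.
Section~\ref{sec:analysis} proves the theorems, using two propositions whose proofs are in the appendices.
Section~\ref{sec:example} works out three examples, and Section~\ref{sec:conclusion} closes the paper.

\subsection*{Notations}
The unit vectors of $\R^m$ are $e_1,\dots,e_m$, and
\[
Q\triangleq[-1,1]^m,\qquad S\triangleq\{0,\pm1\}^m .
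\]
The number of nonzero entries of $v\in\R^m$ is $\|v\|_{\ell^0}$, and $\|v\|_{\ell^r}$ is the usual norm for $1\le r\le\infty$.
For $r=0,1$, put $\|u\|_{L^r}\triangleq\int_0^T\|u(t)\|_{\ell^r}dt$.
Functions that agree almost everywhere (a.e.) are identified.
The symbol $\equiv$ means equality for all values of the argument.

\section{Setting of Problems}\label{sec:formulation}

\subsection{Maximum Hands-off Control}

Consider the system
\[
\dot x(t)=Ax(t)+Bu(t),\quad 0\le t\le T,
\]
with $x(t)\in\R^n$ and $B=[b_1,\dots,b_m]$.
Inputs with $b_j=0$ do not affect the state and are discarded.
Only states in the controllable subspace can be steered to the origin, so we restrict the system to that subspace.
Thus, throughout the paper, $b_j\ne0$ for all $j$ and $(A,B)$ is controllable.

A \emph{control} is a measurable function $u:[0,T]\to Q$.
It is \emph{bang-off-bang} if $u(t)\in S$ a.e.
Define
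\[
G(t)\triangleq e^{-At}B,\qquad \Gamma u\triangleq\int_0^TG(t)u(t)dt .
\]
A control steers $x_0$ to the origin if and only if $\Gamma u=-x_0$.
The convex set of all values $\Gamma u$ of controls is denoted by $\mathcal R$.
The $j$th column of $G$ is denoted by $g_j$.
It is analytic, and its values on any interval span
\[
E_j\triangleq\operatorname{span}\{b_j,Ab_j,\dots,A^{n-1}b_j\}.
\]
For $K\subset\{1,\dots,m\}$, the \emph{subsystem} $K$ has the inputs $u_j$, $j\in K$, and the state space $\sum_{j\in K}E_j$.

\begin{problem}[maximum hands-off control]\label{prob:L0}
Given $x_0\in-\mathcal R$, minimize $\|u\|_{L^0}$ over the controls with $\Gamma u=-x_0$.
\end{problem}

\subsection{Non-Convex Optimal Control Problems}

A \emph{penalty} is a Borel function $\psi:Q\to\R$ that is bounded below and satisfies $\psi(0)=0$.
It is \emph{separable} if $\psi(v)=\sum_j\psi_j(v_j)$, where $\psi_j(v_j)\triangleq\psi(v_je_j)$.

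\begin{problem}\label{prob:psi}
Given $x_0\in-\mathcal R$, minimize
\[
J_\psi(u)\triangleq\int_0^T\psi(u(t))dt
\]
over the controls with $\Gamma u=-x_0$.
\end{problem}

A control $u$ is \emph{$\psi$-optimal} if it solves Problem~\ref{prob:psi} for $x_0=-\Gamma u$.
The terms \emph{$L^1$ optimal} and \emph{maximum hands-off} are used in the same way.
The penalty is \emph{exact} for $(A,B,T)$ if Problems~\ref{prob:L0} and~\ref{prob:psi} have the same solutions for every $x_0\in-\mathcal R$.

Three objects enter the conditions for exactness.
The first is the piecewise linear interpolant of $\psi$,
\[
\bar\psi(v)\triangleq\sum_{j=1}^m\bigl(c_j|v_j|+d_jv_j\bigr),
\]
where
\[
c_j\triangleq\frac{\psi(e_j)+\psi(-e_j)}2,\quad
d_j\triangleq\frac{\psi(e_j)-\psi(-e_j)}2 .
\]
Its slopes are $\theta_j(\sigma)\triangleq c_j\sigma+d_j=\sigma\psi(\sigma e_j)$ for $\sigma=\pm1$.

The second is the set of singular values of the $L^1$ problem.
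For $q\in\R^m$, let $M(q)$ be the set of maximizers of $q^\top v-\|v\|_{\ell^1}$ over $Q$.
It is a product whose $j$th factor is
\begin{equation}\label{eq:M}
\begin{cases}
\{0\},&\text{if } -1<q_j<1,\\
[0,1]\ \ (\text{resp. }[-1,0]),&\text{if } q_j=1\ \ (\text{resp. }q_j=-1),\\
\{1\}\ \ (\text{resp. }\{-1\}),&\text{if } q_j>1\ \ (\text{resp. }q_j<-1).
\end{cases}
\end{equation}
If all $c_j>0$, the maximizers of $q^\top v-\bar\psi(v)$ obey the same rule with the thresholds $\pm1$ replaced by $\theta_j(\pm1)$.
By analyticity, $t\mapsto M(G(t)^\top p)$ is locally constant outside a finite subset of $[0,T]$, for each $p\in\R^n$.
Let $\Sigma$ be the set of all $v\in Q\setminus S$ such that, for some $p$, the inclusion $v\in M(G(t)^\top p)$ holds on a nonempty open interval of times.
A time shift can be absorbed in $p$, so $\Sigma$ does not depend on $T$.

The third is a determinant.
For indices $j_0,\dots,j_n\in\{1,\dots,m\}$, which may repeat, and times $t_0,\dots,t_n\in[0,T]$, put
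\[
D(a)\triangleq\det\begin{bmatrix}
g_{j_0}(t_0)&\cdots&g_{j_n}(t_n)\\ a_0&\cdots&a_n
\end{bmatrix},\quad a\in\R^{n+1}.
\]
For $\sigma\in\{\pm1\}^{n+1}$, let $\theta(\sigma)$ be the vector with entries $\theta_{j_k}(\sigma_k)$.

The conditions are as follows.
\begin{enumerate}
\item[(C1)] All $c_j$ are positive, $\psi\ge\bar\psi$ on $Q$, $\psi=\bar\psi$ on $S$, and $\psi>\bar\psi$ on $\Sigma$.
\item[(C2)] $D(\sigma)D(\theta(\sigma))\ge0$ for all indices, all times, and all $\sigma\in\{\pm1\}^{n+1}$.
\item[(C3)] For every $K\subset\{1,\dots,m\}$ and all signs $\sigma_j$, $j\in K$, the equations $p^\top g_j\equiv\sigma_j$ $(j\in K)$ have a solution $p$ if and only if the equations $\tilde p^\top g_j\equiv\theta_j(\sigma_j)$ $(j\in K)$ have a solution $\tilde p$.
\end{enumerate}

\begin{rmk}
The identity $p^\top g_j\equiv a$ means $p^\top b_j=a$ and $p\perp AE_j$.
Hence (C3) consists of finitely many rank tests, and $\Sigma$ is empty if $A$ is non-singular.
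For a separable penalty, the strict inequality in (C1) says that $\psi_j(v)>c_j|v|+d_jv$ for $0<|v|<1$ whenever $b_j\notin AE_j$.
\end{rmk}

\begin{rmk}
If the vectors $g_{j_k}(t_k)$ do not span $\R^n$, then $D=0$.
Otherwise, reorder them so that those with $k\ge1$ form a basis, with determinant $\kappa$.
Define $p$ and $\tilde p$ by
\begin{equation}\label{eq:interp}
p^\top g_{j_k}(t_k)=\sigma_k,\quad
\tilde p^\top g_{j_k}(t_k)=\theta_{j_k}(\sigma_k)\quad(k\ge1).
\end{equation}
A row operation shows that the product in (C2) equals
\begin{equation}\label{eq:product}
\kappa^2\bigl(p^\top g_{j_0}(t_0)-\sigma_0\bigr)
\bigl(\tilde p^\top g_{j_0}(t_0)-\theta_{j_0}(\sigma_0)\bigr).
\end{equation}
Thus (C2) says that two switching functions that meet their thresholds at the same $n$ independent points never lie on opposite sides of corresponding thresholds.
\end{rmk}

The next assumption is used only for necessity.

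\begin{assumption}\label{ass:nec}
At least one of the following holds:
\begin{enumerate}
\item[(H1)] $\psi$ is separable (this is automatic if $m=1$).
\item[(H2)] $m\ge2$ and $\operatorname{rank}[B,Ab_i,Ab_j]=m+2$ for all $i\ne j$.
\end{enumerate}
\end{assumption}

\section{Analysis}\label{sec:analysis}

\subsection{Characterization of Exact Penalties}

We begin with the form of Lyapunov's theorem that is needed.

\begin{lemma}[Theorem 8.2, \cite{HerLas}]\label{lem:lyap}
Let $f:[0,T]\to\R^N$ be integrable and $a:[0,T]\to[0,1]$ be measurable.
Then $\int_0^Tf(t)a(t)dt=\int_Ff(t)dt$ for some measurable $F\subset[0,T]$.
\end{lemma}

In the following lemma, (i) is the rounding step of~\cite{Ike25}, and (iii) is~\cite[Theorem 3]{IkeKas19}.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(i)] For every control $u$ there is a bang-off-bang control $u^\circ$ with the same values of $\Gamma u$, $\int_0^T|u_j|dt$, and $\int_0^Tu_jdt$ for all $j$.
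\item[(ii)] Suppose that all $c_j>0$, $\psi\ge\bar\psi$ on $Q$, and $\psi=\bar\psi$ on $S$.
Then Problem~\ref{prob:psi} has a solution.
A control $u$ is $\psi$-optimal if and only if it is $\bar\psi$-optimal and $\psi(u(t))=\bar\psi(u(t))$ a.e.
\item[(iii)] Problem~\ref{prob:L0} has a solution.
The maximum hands-off controls are the bang-off-bang $L^1$ optimal controls.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) For each $j$ and $\sigma=\pm1$, apply Lemma~\ref{lem:lyap} with $a=|u_j|$ and with $f$ equal to $(g_j,1)$ on $\{\sigma u_j>0\}$ and zero elsewhere.
Put $u_j^\circ=\sigma$ on $F\cap\{\sigma u_j>0\}$, and $u^\circ_j=0$ at all remaining times.

(ii) The feasible set is weakly compact in $L^2$, and $J_{\bar\psi}$ is convex and continuous.
Hence $J_{\bar\psi}$ has a minimizer, which can be taken bang-off-bang by (i).
Since $J_\psi\ge J_{\bar\psi}$ with equality at that minimizer, the two optimal values agree, and the claim follows.

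(iii) Apply (ii) to $\psi=\|\cdot\|_{\ell^0}$, for which $\bar\psi=\|\cdot\|_{\ell^1}$.
\end{IEEEproof}

Next is a maximum principle that needs no continuity of $\psi$.
It applies equally to subsystems and to subintervals of $[0,T]$.

\begin{lemma}\label{lem:mp}
Put $H_p(t,v)\triangleq p^\top G(t)v-\psi(v)$, and let $u$ be a control.
\begin{enumerate}
\item[(i)] If $u(t)$ maximizes $H_p(t,\cdot)$ over $Q$ a.e.\ for some $p$, then $u$ is $\psi$-optimal.
\item[(ii)] If $u$ is $\psi$-optimal and $\Gamma u\in\operatorname{int}\mathcal R$, then there is $p$ such that, for each $v\in Q$, $H_p(t,u(t))\ge H_p(t,v)$ a.e.
\item[(iii)] If $\Gamma u\notin\operatorname{int}\mathcal R$, then there is $p_0\ne0$ such that $u_j=\operatorname{sgn}(p_0^\top g_j)$ a.e.\ whenever $p_0^\top g_j\not\equiv0$.
In particular, $\Gamma u\in\operatorname{int}\mathcal R$ if $\R^n$ is spanned by those $E_j$ for which $|u_j|<1$ on a set of positive measure.
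\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Integration gives (i).
For (iii), take the normal $p_0$ of a hyperplane supporting $\mathcal R$ at $\Gamma u$.
Then $u$ maximizes $p_0^\top\Gamma u$, and each nonzero function $p_0^\top g_j$ has finitely many zeros.

For (ii), let $V(x)\triangleq\inf\{J_\psi(w):\Gamma w=x\}$, where $w$ ranges over the controls.
It is finite on $\mathcal R$ by Lemma~\ref{lem:round}(i).
Given controls $w,w'$ of finite cost and $\lambda\in[0,1]$, apply Lemma~\ref{lem:lyap} to
$f=(G(w-w'),\psi(w)-\psi(w'))$ and $a\equiv\lambda$.
The control equal to $w$ on $F$ and to $w'$ elsewhere realizes the corresponding convex combination of endpoints and costs.
Hence $V$ is convex, and it has a subgradient $p$ at $\Gamma u$.
It follows that $u$ maximizes $\int_0^TH_p(t,w(t))dt$ over all controls $w$.
Replacing $u$ by $v$ on the set where $H_p(t,u(t))<H_p(t,v)$ shows that this set is null.
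\end{IEEEproof}

For a continuous penalty, (ii) applied to a countable dense set of $v$ shows that $u(t)$ maximizes $H_p(t,\cdot)$ a.e.
The following lemma explains the role of $\Sigma$, including for initial states on the boundary of $-\mathcal R$.

\begin{lemma}\label{lem:singular}
Every $L^1$ optimal control takes values in $S\cup\Sigma$ a.e.
Conversely, each $v\in\Sigma$ is taken on an interval by an $L^1$ optimal control with values in $S\cup\{v\}$.
\end{lemma}
\begin{IEEEproof}
Let $u$ be $L^1$ optimal.
We show by induction on $m$ that, for almost every $t$, there is $p$ with $u(t)\in M(G(s)^\top p)$ for all $s$ near $t$.
If $\Gamma u\in\operatorname{int}\mathcal R$, this follows from Lemma~\ref{lem:mp}(ii) and the local constancy of $M(G(\cdot)^\top p)$.

Otherwise, take $p_0$ from Lemma~\ref{lem:mp}(iii), and put $K\triangleq\{j:p_0^\top g_j\equiv0\}$.
By controllability, $K$ has fewer than $m$ elements.
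The control $(u_j)_{j\in K}$ is $L^1$ optimal for the subsystem $K$.
For almost every $t$, the induction hypothesis therefore gives a vector $p_1$ that works for the components in $K$; take $p_1=0$ if $K$ is empty.
For almost every $t$ we also have $u_j(t)=\operatorname{sgn}(p_0^\top g_j(t))\ne0$ for all $j\notin K$.
By~\eqref{eq:M}, $p=p_1+\lambda p_0$ works for all components when $\lambda$ is large.

For the converse, take $p$ and the interval from the definition of $\Sigma$.
Put $u=v$ on that interval, and choose $u(t)\in S\cap M(G(t)^\top p)$ piecewise constant elsewhere.
Lemma~\ref{lem:mp}(i) applies.
\end{IEEEproof}

The shape of an exact penalty can be read from the switchings of maximum hands-off controls.

\begin{lemma}\label{lem:shape}
Under Assumption~\ref{ass:nec}, an exact penalty satisfies $c_j>0$ for all $j$, $\psi\ge\bar\psi$ on $Q$, and $\psi=\bar\psi$ on $S$.
\end{lemma}
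\begin{IEEEproof}
Apply Lemma~\ref{lem:lyap} with $f=(g_j,1)$ and $a\equiv1/2$.
The control $u$ equal to $e_j$ on $F$ and to $-e_j$ elsewhere has $\Gamma u=0$ and $J_\psi(u)=c_jT$.
For $x_0=0$, the zero control is the only solution to Problem~\ref{prob:L0}, and hence to Problem~\ref{prob:psi}.
Thus $c_j>0$.

Write $q(t)\triangleq G(t)^\top p$ and $t^*\triangleq T/2$.
Any piecewise constant control with $u(t)\in S\cap M(q(t))$ is maximum hands-off by Lemmas~\ref{lem:round}(iii) and~\ref{lem:mp}(i), and so it is $\psi$-optimal.
We use the following fact.

($*$) \emph{Suppose that such a control jumps from $s$ to $s'$ at $t^*$, and that $s_js_j'=0$ for all $j$ in $K\triangleq\{j:s_j\ne s'_j\}$.
Then, for some $\lambda\in\R^m$, both $s$ and $s'$ maximize $\lambda^\top v-\psi(v)$ over $\{v\in Q:v_j=s_j\text{ for }j\notin K\}$.}

To see this, take a short interval around $t^*$ with no other jump, and freeze the inputs outside $K$.
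The remaining inputs are optimal on this interval for the subsystem $K$ and the restricted penalty, normalized by a constant.
Each of them vanishes on one side of $t^*$, so the endpoint is interior by Lemma~\ref{lem:mp}(iii).
Let $\tilde p$ be given by Lemma~\ref{lem:mp}(ii).
For each fixed $v$, let $t\to t^*$ from either side.
This gives ($*$) with $\lambda=G(t^*)^\top\tilde p$.

Suppose (H1) holds, and fix $j$ and $\sigma=\pm1$.
Choose $p$ with $q_j(t^*)=\sigma$, and with $\dot q_j(t^*)\ne0$ if $Ab_j\ne0$.
If $Ab_j=0$, then $q_j\equiv\sigma$.
In both cases the control can be chosen so that $u_j$ jumps between $0$ and $\sigma$ at $t^*$.
By separability, $u_j$ is $\psi_j$-optimal for the subsystem $\{j\}$.
The argument for ($*$), applied to this subsystem, shows that $0$ and $\sigma$ both maximize $\lambda v-\psi_j(v)$ over $[-1,1]$ for some $\lambda\in\R$.
Hence $\lambda=\theta_j(\sigma)$ and $\psi_j(v)\ge\theta_j(\sigma)v$.
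This gives $\psi\ge\bar\psi$, and equality on $S$ follows from separability.

Suppose (H2) holds.
Then $q(t^*)$, $\dot q_i(t^*)$, and $\dot q_j(t^*)$ can be prescribed freely for any $i\ne j$.
Fix $\sigma\in\{\pm1\}^m$, and put $S_\sigma\triangleq\prod_k\{0,\sigma_k\}$.
Let $s\in S_\sigma$ have $s_i=s_j=0$, and put $a=\sigma_ie_i$ and $a'=\sigma_je_j$.
At $t^*$, prescribe
\begin{gather*}
q_i=\dot q_i=\sigma_i,\quad q_j=\sigma_j,\quad \dot q_j=\pm\sigma_j,\\
q_k=2s_k\quad(k\ne i,j).
\end{gather*}
The two signs produce the jumps $s\to s+a+a'$ and $s+a'\to s+a$.
By ($*$), they give the two opposite inequalities in
\[
\psi(s)+\psi(s+a+a')=\psi(s+a)+\psi(s+a').
\]
Induction on the number of nonzero entries yields $\psi=\bar\psi$ on $S_\sigma$.

Finally, choose $p$ with $q(t^*)=\sigma$ and $\dot q_k(t^*)\ne0$ for all $k$.
This is possible because each equation $\dot q_k(t^*)=0$ defines a proper affine subspace of $\{p:q(t^*)=\sigma\}$.
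The control jumps between opposite vertices of the box $\operatorname{conv}S_\sigma$.
By ($*$), both vertices maximize $\lambda^\top v-\psi(v)$ over $Q$ for some $\lambda$.
On $S_\sigma$ this function equals $\sum_k(\lambda_k-\theta_k(\sigma_k))v_k$.
A linear function that is maximized over a box at two opposite vertices is zero.
Hence $\lambda_k=\theta_k(\sigma_k)$ and the maximum is $0$, which gives $\psi\ge\bar\psi$ on $\operatorname{conv}S_\sigma$.
These boxes cover $Q$.
\end{IEEEproof}

It remains to compare two convex problems.

\begin{proposition}\label{prop:convex}
Suppose that all $c_j>0$.
The $\bar\psi$-optimal controls coincide with the $L^1$ optimal controls if and only if (C2) and (C3) hold.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:convex}.
\end{IEEEproof}

The main result now follows.

\begin{theorem}[characterization of exactness]\label{thm:main}
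Fix $(A,B,T)$ and a penalty $\psi$.
\begin{enumerate}
\item[(i)] If (C1), (C2), and (C3) hold, then $\psi$ is exact.
The common solution set of Problems~\ref{prob:L0} and~\ref{prob:psi} is nonempty for every $x_0\in-\mathcal R$.
\item[(ii)] Under Assumption~\ref{ass:nec}, if $\psi$ is exact, then (C1), (C2), and (C3) hold.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) By Lemma~\ref{lem:round}(ii) and Proposition~\ref{prop:convex}, solutions to Problem~\ref{prob:psi} exist, and they are the $L^1$ optimal controls with $\psi(u(t))=\bar\psi(u(t))$ a.e.
By Lemma~\ref{lem:singular} and (C1), an $L^1$ optimal control has this property exactly when it is bang-off-bang.
Lemma~\ref{lem:round}(iii) gives exactness.

(ii) By Lemma~\ref{lem:shape}, the hypotheses of Lemma~\ref{lem:round}(ii) hold.
For any control $u$, Lemma~\ref{lem:round} and exactness give
\begin{align*}
u\text{ is $\bar\psi$-optimal}
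&\iff u^\circ\text{ is $\psi$-optimal}\\
&\iff u^\circ\text{ is maximum hands-off}\\
&\iff u\text{ is $L^1$ optimal}.
\end{align*}
Proposition~\ref{prop:convex} yields (C2) and (C3).
If $\psi(v)=\bar\psi(v)$ for some $v\in\Sigma$, the control in the second part of Lemma~\ref{lem:singular} is $\psi$-optimal but not bang-off-bang.
This contradicts exactness, so (C1) holds.
\end{IEEEproof}

\subsection{Algebraic Form of the Conditions}

Condition (C2) involves a continuum of times.
For a large class of systems, it can be replaced, together with (C3), by the following linear equations.
\begin{enumerate}
\item[(C4)] There are $W\in\R^{n\times n}$ and $y\in\R^n$ such that, for all $j$,
\[
WA=AW,\ \ Wb_j=c_jb_j,\ \ y^\top A=0,\ \ y^\top b_j=d_j .
\]
\end{enumerate}
The matrix $W$ acts on $E_j$ as multiplication by $c_j$.
Its existence means that the inputs, grouped by the value of $c_j$, drive decoupled parts of the system.
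The existence of $y$ means that $\int_0^T\sum_jd_ju_jdt=-y^\top x_0$ on every feasible set.

\begin{proposition}\label{prop:rigid}
If $\dim E_j\ge3$ for all $j$, then (C2) implies (C4).
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:rigid}.
\end{IEEEproof}

\begin{theorem}[algebraic criterion]\label{thm:algebraic}
For any system, (C1) and (C4) imply that $\psi$ is exact for every $T>0$.
If Assumption~\ref{ass:nec} holds and $\dim E_j\ge3$ for all $j$, then the following are equivalent:
\begin{enumerate}
\item[(i)] $\psi$ is exact for some $T>0$.
\item[(ii)] $\psi$ is exact for every $T>0$.
\item[(iii)] (C1) and (C4) hold.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume (C1) and (C4).
Then $Wg_j=c_jg_j$ and $y^\top g_j\equiv d_j$.
The matrix $W$ is invertible, since all $c_j>0$ and $\sum_jE_j=\R^n$.
Hence $p\mapsto\tilde p\triangleq W^\top p+y$ is a bijection, and
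\[
\tilde p^\top g_j(t)-\theta_j(\sigma)=c_j\bigl(p^\top g_j(t)-\sigma\bigr)
\]
for all $j$, $t$, and $\sigma=\pm1$.
This gives (C3), and it gives (C2) by~\eqref{eq:interp} and~\eqref{eq:product}.
Theorem~\ref{thm:main}(i) proves the first assertion.
The implication from (i) to (iii) follows from Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:rigid}.
\end{IEEEproof}

The last theorem does not need Assumption~\ref{ass:nec}.

\begin{theorem}[exactness for all systems]\label{thm:universal}
A penalty is exact for all systems with $m$ inputs and all $T>0$ if and only if, for some $c>0$,
\begin{equation}\label{eq:universal}
\psi(v)=c\|v\|_{\ell^1}\text{ on }S,\quad
\psi(v)>c\|v\|_{\ell^1}\text{ on }Q\setminus S .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Condition~\eqref{eq:universal} gives (C1), and it gives (C4) with $W=cI$ and $y=0$.

For necessity, two systems suffice.
The first consists of $m$ decoupled double integrators.
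It has $\operatorname{rank}[B,AB]=2m$, so Assumption~\ref{ass:nec} holds.
Every constant function is of the form $G(\cdot)^\top p$, so $\Sigma=Q\setminus S$.
By (C1), all $c_j>0$, $\psi=\bar\psi$ on $S$, and $\psi>\bar\psi$ elsewhere.

The second has $A=\operatorname{diag}(1,2,\dots,2m+1)$ and $b_j=A^{2j-2}[1,\dots,1]^\top$.
Vandermonde determinants give $\operatorname{rank}[B,AB]=2m$ and $E_j=\R^{2m+1}$.
Hence (C4) holds by Theorem~\ref{thm:algebraic}.
Here $W=c_jI$ for every $j$, and $y=0$ because $A$ is non-singular.
Thus $\bar\psi=c\|\cdot\|_{\ell^1}$.
\end{IEEEproof}

\begin{rmk}
An even separable penalty satisfying~\eqref{eq:known} satisfies~\eqref{eq:universal}, so \cite[Theorem 2]{Ike25} is recovered.
Condition~\eqref{eq:universal} also admits non-separable penalties, such as the sum of $\|v\|_{\ell^1}$ and the Euclidean distance from $v$ to $S$.
In the other direction, the penalty $\|v\|_{\ell^1}-\lambda\|v\|_{\ell^2}$ with $0<\lambda\le1$ has $\psi(e_1+e_2)\ne\psi(e_1)+\psi(e_2)$.
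It therefore fails to be exact on every system satisfying (H2), for every horizon.
\end{rmk}

\section{Examples}\label{sec:example}

In the first two examples $m=1$, and we write $c=c_1$ and $d=d_1$.

\subsection{Double Integrator}
Let $\dot x_1=x_2$ and $\dot x_2=u$, which is the example used in~\cite{Ike25}.
Condition (C4) always holds, with $W=cI$ and $y=[0,d]^\top$, and $\Sigma=(-1,1)\setminus\{0\}$.
Hence $\psi$ is exact if and only if $\psi(1)+\psi(-1)>0$ and
\[
\psi(\sigma v)>v\,\psi(\sigma)\quad\text{for }0<v<1,\ \sigma=\pm1 .
\]
No symmetry is required, and one of $\psi(\pm1)$ may be negative.

\subsection{Harmonic Oscillator}
Let $\dot x_1=x_2$ and $\dot x_2=-x_1+u$, so that $g_1(t)=[-\sin t,\cos t]^\top$.
Here $\Sigma$ is empty.
When $c>0$, condition (C3) says $|d|\ne c$.

Let $T<\pi$.
By continuity and symmetry, it suffices to check (C2) for $t_0<t_1<t_2$.
Put $\alpha=(t_1-t_0)/2$, $\beta=(t_2-t_1)/2$, and $\gamma=\alpha+\beta\le T/2$.
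Then
\[
D(a)=a_0\sin2\beta-a_1\sin2\gamma+a_2\sin2\alpha,
\]
and therefore
\begin{align*}
D(1,1,1)&=4\sin\alpha\sin\beta\sin\gamma,\\
D(1,-1,1)&=4\cos\alpha\cos\beta\sin\gamma,\\
D(1,1,-1)&=-4\sin\alpha\cos\beta\cos\gamma,\\
D(-1,1,1)&=-4\cos\alpha\sin\beta\cos\gamma .
\end{align*}
Since $D(\theta(\sigma))=cD(\sigma)+dD(1,1,1)$, condition (C2) for the pair $\pm\sigma$ reads $|d|/c\le|D(\sigma)|/D(1,1,1)$.
The four ratios are $1$, $\cot\alpha\cot\beta$, $\cot\beta\cot\gamma$, and $\cot\alpha\cot\gamma$.
Their infimum is $\min\{1,\cot^2(T/2)\}$.
For $T\ge\pi$, condition (C2) includes the conditions for all shorter horizons, so it holds exactly when $d=0$.

By Theorem~\ref{thm:main}, $\psi$ is exact if and only if
\[
\psi\ge\bar\psi,\quad |d|<c,\quad
|d|\le c\cot^2\frac{\min\{T,\pi\}}2 .
\]
The admissible asymmetry depends on the horizon, whereas (C4) would require $d=0$.
Thus the bound $\dim E_j\ge3$ in Theorem~\ref{thm:algebraic} cannot be lowered to two.

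\subsection{Two First-Order Systems}
Let $A=B=I\in\R^{2\times2}$ and $\psi(v)=\|v\|_{\ell^1}+\|v\|_{\ell^\infty}$.
Since $g_j(t)=e^{-t}e_j$, the $L^1$ optimal control $u^*$ from any initial state is unique.
Its $j$th component is constantly $1$ or $-1$ on an interval $[0,\tau_j]$ and zero afterwards.
Every control $u$ with $\Gamma u=\Gamma u^*$ satisfies
\[
\int_0^T\|u(t)\|_{\ell^\infty}dt\ge\max_j\int_0^T|u_j(t)|dt\ge\max_j\tau_j,
\]
with equality for $u^*$.
Hence $\psi$ is exact, although $\psi(1,1)=3<4=\bar\psi(1,1)$.
Thus Assumption~\ref{ass:nec} cannot be omitted from Theorem~\ref{thm:main}(ii).

\section{Conclusion}\label{sec:conclusion}

This paper has replaced the known sufficient conditions for equivalence with the maximum hands-off control problem by necessary and sufficient ones.
They cover all separable penalties on all linear time-invariant systems, and all penalties on systems satisfying (H2).
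When, in addition, every input controls at least three dimensions, unequal weights can arise only from a decoupling of the system, and unequal values at $\pm e_j$ only from an integrator mode.
The penalties that are exact for all systems are those satisfying~\eqref{eq:universal}.

For non-separable penalties on a fixed system that violates (H2), only sufficiency has been proved.
The last example shows that a full description in that case must take a different form.

\appendices
\section{Proof of Proposition~\ref{prop:convex}}\label{app:convex}

For a control $u$, put $u_{j,1}\triangleq\max\{u_j,0\}$ and $u_{j,-1}\triangleq\min\{u_j,0\}$.
Both costs have the form
\[
I_\rho(u)\triangleq\sum_{j=1}^m\sum_{\sigma=\pm1}\rho_j(\sigma)\int_0^Tu_{j,\sigma}(t)dt,
\]
where $\rho_j(\sigma)=\sigma$ for the $L^1$ norm and $\rho_j(\sigma)=\theta_j(\sigma)$ for $J_{\bar\psi}$.
Let $\rho$ and $\rho'$ denote these two families in either order.

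\emph{Sufficiency.}
Assume (C2) and (C3), which are symmetric in $\rho$ and $\rho'$.
Suppose, for a contradiction, that $u$ is optimal for $I_\rho$, while some control $u'$ has $\Gamma u'=\Gamma u$ and $I_{\rho'}(u')<I_{\rho'}(u)$.
Regard $g$, $\rho$, $\rho'$, and $\delta\triangleq u'_{j,\sigma}(t)-u_{j,\sigma}(t)$ as functions of $(j,\sigma,t)$ on
\[
X\triangleq\{1,\dots,m\}\times\{\pm1\}\times[0,T],
\]
with the product of counting and Lebesgue measures.
Then $\int_X\delta g=0$ and $\int_X\delta\rho'<0$.

For measurable $h:X\to[0,1]$, put $z_{j,\sigma}\triangleq u_{j,\sigma}+h\delta$.
Then $z_{j,1}\in[0,1]$ and $z_{j,-1}\in[-1,0]$, so $w_j\triangleq z_{j,1}+z_{j,-1}$ defines a control.
Since $\rho_j(-1)<\rho_j(1)$,
\[
\Gamma w=\Gamma u+\int_Xh\delta g,\quad
I_\rho(w)\le I_\rho(u)+\int_Xh\delta\rho .
\]
By the optimality of $u$, the convex function
\[
V_0(x)\triangleq\inf\Bigl\{\int_Xh\delta\rho:\ 0\le h\le1,\ \int_Xh\delta g=x\Bigr\}
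\]
satisfies $V_0(0)=0$.
It is bounded on its domain.
The linear map $h\mapsto\int_Xh\delta g$ on $L^\infty(X)$ is open onto its range and sends $h\equiv1/2$ to $0$.
Hence $0$ is in the relative interior of the domain, and $V_0$ has a subgradient $p$ there.
Thus $\int_Xh\delta(\rho-p^\top g)\ge0$ for all $0\le h\le1$, that is,
\begin{equation}\label{eq:sign}
\delta\,(\rho-p^\top g)\ge0\quad\text{a.e.\ on }X.
\end{equation}
Remove from $X$ the points where~\eqref{eq:sign} fails.
Remove also the finitely many zeros of those functions $\rho_j(\sigma)-p^\top g_j(\cdot)$ that are not identically zero.
The remaining set $X'$ has full measure.

The mean of an integrable function with values in a finite-dimensional space lies in the convex hull of its values.
Apply this to $\delta\,(g,\rho')$ on $X'$, and then apply Carath\'eodory's theorem for cones.
We obtain points $(j_k,\sigma_k,t_k)\in X'$, $k=0,\dots,r$, and nonzero numbers $\alpha_k$ with the signs of $\delta$ at these points, such that the vectors $(g_{j_k}(t_k),\rho'_{j_k}(\sigma_k))$ are linearly independent and
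\begin{equation}\label{eq:circuit}
\sum_{k=0}^r\alpha_kg_{j_k}(t_k)=0,\quad
\sum_{k=0}^r\alpha_k\rho'_{j_k}(\sigma_k)<0 .
\end{equation}
The vectors $g_{j_k}(t_k)$ then span a space of dimension $r$.
By controllability, we can append $n-r$ points of $X$, with $\alpha_k=0$, so that the $n+1$ vectors span $\R^n$.
Their only linear relation, up to a factor, is $\alpha$.
Hence $D(a)$ is a fixed nonzero multiple of $\alpha^\top a$.
Now (C2) and~\eqref{eq:circuit} give
\[
0\ge\sum_{k=0}^r\alpha_k\rho_{j_k}(\sigma_k)
=\sum_{k=0}^r\alpha_k\bigl(\rho_{j_k}(\sigma_k)-p^\top g_{j_k}(t_k)\bigr).
\]
Every term of the last sum is nonnegative by~\eqref{eq:sign}, so all terms vanish.
By the choice of $X'$, we have $p^\top g_{j_k}\equiv\rho_{j_k}(\sigma_k)$ for $k\le r$.
In particular, no index occurs with both signs.
By (C3), some $p'$ satisfies $(p')^\top g_{j_k}\equiv\rho'_{j_k}(\sigma_k)$ for $k\le r$.
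This contradicts~\eqref{eq:circuit}.

\emph{Necessity of (C3).}
From now on, assume that the two costs have the same optimal controls.
Suppose that $p^\top g_j\equiv\rho_j(\sigma_j)$ for $j\in K$.
By~\eqref{eq:M} and Lemma~\ref{lem:mp}(i), some optimal control $u$ for $I_\rho$ has $u_j\equiv\sigma_j/2$ for $j\in K$.
It is optimal for $I_{\rho'}$ as well.
Consider bounded functions $h:[0,T]\to\R^m$ whose components outside $K$ vanish.
If $\Gamma h=0$, comparing $u$ with $u\pm\varepsilon h$ for small $\varepsilon$ gives
\[
\sum_{j\in K}\rho'_j(\sigma_j)\int_0^Th_j(t)dt=0 .
\]
The linear functional on the left therefore equals $(p')^\top\Gamma h$ for some $p'$.
Hence $(p')^\top g_j\equiv\rho'_j(\sigma_j)$ for $j\in K$.

\emph{Necessity of (C2).}
Suppose that~\eqref{eq:product} is negative for some indices, signs, and times.
With $t_0$ fixed, it stays negative for $\tau=(t_1,\dots,t_n)$ in some open box in $(0,T)^n$.
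On this box, the solution $p(\tau)$ of~\eqref{eq:interp} and the functions
\[
\beta_k(\tau)\triangleq p(\tau)^\top\dot g_{j_k}(t_k),\quad k=1,\dots,n,
\]
are analytic.
Choose $\tau$ in the box at which every $\beta_k\not\equiv0$ is nonzero.
If $\beta_k\equiv0$, differentiation of~\eqref{eq:interp} gives $\partial p/\partial t_k\equiv0$.
Then $p^\top g_{j_k}=\sigma_k$ on an interval, and hence everywhere.

Choose a piecewise constant control $u(t)\in M(G(t)^\top p)$, with $u_j\equiv\pm1/2$ whenever $p^\top g_j\equiv\pm1$.
For each $k\ge1$, either $u_{j_k}$ jumps between $0$ and $\sigma_k$ at $t_k$, or $u_{j_k}\equiv\sigma_k/2$.
Since the spaces $E_{j_k}$, $k\ge1$, span $\R^n$, Lemma~\ref{lem:mp}(iii) gives $\Gamma u\in\operatorname{int}\mathcal R$.
The control is $L^1$ optimal and hence $\bar\psi$-optimal.
By Lemma~\ref{lem:mp}(ii), there is $p'$ such that $u$ obeys the rule~\eqref{eq:M} a.e.\ for $G(t)^\top p'$ and the thresholds $\theta_j(\pm1)$.
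In both of the above cases this forces $(p')^\top g_{j_k}(t_k)=\theta_{j_k}(\sigma_k)$.
Thus $p'=\tilde p$.

The last two factors in~\eqref{eq:product} have opposite signs at $t_0$, and hence at nearby times.
The positive factor forces $u_{j_0}\ge\max\{0,\sigma_0\}$ a.e.\ near $t_0$.
The negative factor forces $u_{j_0}\le\min\{0,\sigma_0\}$ there.
This is a contradiction.

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Assume that (C2) holds and (C4) fails.
We first select the indices $j_0,\dots,j_n$, and then let two pairs of times merge.

\emph{Step 1: lifted subspaces.}
Let $\nu$ be the last unit vector of $\R^{n+1}$.
We construct subspaces $F_j\subset\R^{n+1}$ that project onto $E_j$ along $\nu$ and satisfy $\nu\in\sum_jF_j$.

(a) Suppose that $W$ does not exist.
If every relation $\sum_jw_j=0$ with $w_j\in E_j$ implied $\sum_jc_jw_j=0$, then multiplication by $c_j$ on $E_j$ would define a suitable $W$.
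Hence there are such a relation and a vector $p$ with $\sum_jc_jp^\top w_j=1$.
Put $F_j\triangleq\{(w,c_jp^\top w):w\in E_j\}$.

(b) Otherwise, $y$ does not exist.
Let $F_j$ be the span of the vectors $(g_j(t),d_j)$, $t\in[0,T]$.
If $\nu\notin\sum_jF_j$, this sum is the graph of a linear functional $y^\top$, and $y^\top g_j\equiv d_j$ for all $j$.
Then $y^\top b_j=d_j$ and $y\perp AE_j$ for all $j$, so $y^\top A=0$.
This is excluded, and so $\nu\in\sum_jF_j$.

In both cases $\sum_jF_j=\R^{n+1}$.

\emph{Step 2: choice of indices.}
Let $K$ be a minimal set with $\nu\in\sum_{k\in K}F_k$.
In case (a), the numbers $c_k$, $k\in K$, are not all equal, since otherwise this sum lies in the graph of one functional.
Choose $i,j\in K$ with $c_i\ne c_j$.
In case (b), choose any $i,j\in K$, distinct unless $K$ is a singleton.
We claim that $\R^{n+1}$ has a basis $f_0,\dots,f_n$ with
\[
f_k\in F_{j_k},\quad j_0=j_1=i,\quad j_2=j_3=j,
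\]
in which $\nu$ has nonzero coefficients at $f_0$ and $f_2$.

If $K=\{i\}$, then $\dim F_i=\dim E_i+1\ge4$.
Take a basis of $F_i$ whose sum is $\nu$, and extend it by vectors from the other $F_k$.

If $i\ne j$, minimality gives $F_i\not\subset F_j$.
Take independent $f_0,f_1\in F_i$ with $f_0\notin F_j$.
Their span meets $F_j$ in dimension at most one.
Since $\dim F_j\ge3$, there are $f_2,f_3\in F_j$ such that $f_0,\dots,f_3$ are independent.
Extend them to a basis of $\sum_{k\in K}F_k$ by vectors from the $F_k$ with $k\in K$, and then to a basis of $\R^{n+1}$ by vectors from the other $F_k$.
By minimality, the expansion of $\nu$ uses a vector with index $i$ and a vector with index $j$.
Reordering proves the claim.

Let $N_0$ and $N_2$ be the cofactors of $a_0$ and $a_2$ in $D(a)$, for these indices.
By the claim, omitting either $f_0$ or $f_2$ leaves vectors that project to a basis of $\R^n$.
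Determinants are multilinear, and the values of $g_k$ span $E_k$.
Hence $N_0\not\equiv0$ and $N_2\not\equiv0$ as functions of the times.
In case (b), the same argument gives $D(\hat d)\not\equiv0$ for $\hat d\triangleq(d_{j_0},\dots,d_{j_n})$.

\emph{Step 3: merging times.}
Put $t_0=t_1+\xi$, $t_2=t_3+\eta$, and $\tau=(t_1,t_3,t_4,\dots,t_n)$.
Subtract column $1$ from column $0$ and column $3$ from column $2$.
The upper parts of the new columns are divisible by $\xi$ and $\eta$, respectively.
Expansion along the last row gives
\begin{equation}\label{eq:merge}
D(a)=(a_0-a_1)\eta P_0+(a_2-a_3)\xi P_2+\xi\eta R_a,
\end{equation}
where $P_0$, $P_2$, and $R_a$ are analytic in $(\tau,\xi,\eta)$.
Here $N_0=\eta P_0$, $N_2=\xi P_2$, and $D(\hat d)=\xi\eta R_{\hat d}$.
At $\xi=\eta=0$, the functions $P_0$, $P_2$, and $R_{\hat d}$ are obtained from $N_0$, $N_2$, and $D(\hat d)$ by replacing one column of each merged pair by its derivative.

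This operation cannot turn a nonzero function into the zero function.
Indeed, if $f$ is an analytic curve and the other columns are fixed, then
\[
\det[f(s),f(t),\dots]=\varphi_1(s)\varphi_2(t)-\varphi_2(s)\varphi_1(t)
\]
for some scalar analytic functions $\varphi_1$ and $\varphi_2$.
If this is not identically zero, then $\varphi_1$ and $\varphi_2$ are linearly independent, so their Wronskian is not identically zero.
Apply this once to each of $N_0$ and $N_2$, and, in case (b), successively to the two pairs in $D(\hat d)$.
By analyticity, we can fix $\tau\in(0,T)^{n-1}$ such that, at $\xi=\eta=0$,
\begin{equation}\label{eq:nonzero}
P_0\ne0,\quad P_2\ne0,\quad\text{and, in case (b), }R_{\hat d}\ne0 .
\end{equation}

\emph{Step 4: contradiction.}
Take $\sigma_0=\sigma_2=1$ and $\sigma_k=-1$ for all other $k$.
By~\eqref{eq:merge}, $D(\sigma)$ vanishes at $(\xi,\eta)=0$ and has the gradient $2(P_2,P_0)$ there.
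Its zero set near the origin is therefore a smooth curve $Z$, tangent to neither axis, across which $D(\sigma)$ changes sign.
By (C2) for $\sigma$ and $-\sigma$, both $D(\theta(\sigma))$ and $D(\theta(-\sigma))$ vanish on $Z$.

The gradient of $D(\theta(\sigma))$ at the origin is $2(c_jP_2,c_iP_0)$, and it must be normal to $Z$.
Hence $c_i=c_j$, which rules out case (a).
Moreover, $\theta(\sigma)+\theta(-\sigma)=2\hat d$, so $\xi\eta R_{\hat d}=0$ on $Z$.
Since $\xi\eta\ne0$ on $Z\setminus\{0\}$ near the origin, continuity gives $R_{\hat d}=0$ at the origin.
By~\eqref{eq:nonzero}, this rules out case (b), and (C4) follows.

\end{document}
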